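# A binomial bound for the cutting angle method for sub-topical functions over a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daryaei and Yaghoobi proved that every limit point of the cutting angle method for a sub-topical function over a simplex is a global minimizer. We strengthen this to an explicit bound that does not depend on the function. On the unit simplex of $\mathbb R^n$, for every integer $m\ge1$, the method finds and certifies a point with error below $1/m$ within $\binom{m+n-1}{n-1}$ evaluations. Over the whole run, fewer than this many iterates have error at least $1/m$. A product formula covers weighted simplices and arbitrary accuracies. With unfavorable tie-breaking, the binomial bound is attained when $m=n\ge3$, and it is attained up to a factor $1-o(1)$ as $n\to\infty$ with $2\le m=o(n^2)$. For a relaxed form of the method, it is the exact worst case for all $n,m\ge2$. We also obtain an asymptotic integral bound for functions that have only interior minimizers and are continuously differentiable near them. The main tool is an inequality for sequences with one-sided separation, proved by a polynomial method.

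**AMS subject classifications (2020):** 90C26, 90C60, 65K05, 05D05.

**Keywords:** Global optimization; Sub-topical functions; Cutting angle method; Worst-case complexity; Polynomial method.

## 1 Introduction

The cutting angle method minimizes an abstract convex function by repeatedly minimizing a lower model built from min-type functions. It was introduced in [1], and was developed in [3] for increasing positively homogeneous functions on the unit simplex. Daryaei and Yaghoobi [6] adapted it to the problem

$$f^*=\min_{x\in S_a}f(x),\qquad S_a=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n\frac{x_i}{a_i}=1\Big\},\tag{1}$$

where $a\in\mathbb R^n_{++}$ and $f:\mathbb R^n\to\mathbb R$ is sub-topical. Their main result [6, Theorem 2] states that all limit points of the iterates solve (1). It gives no estimate of the number of iterations.

More is known about the Piyavskii–Shubert method for Lipschitz functions [11, 12], a relative of which, based on simplices, is due to Wood [14]. Hansen, Jaumard and Lu [9] counted its iterations in one variable. Bouttier et al. [5] bounded them by packing numbers in any dimension $d$. Bachoc, Cesari and Gerchinovitz [2] converted this bound into the integral of $(f-f^*+\varepsilon)^{-d}$, with a constant exponential in $d$. Zhao [15] recently removed a logarithmic factor from the corresponding lower bound. These estimates concern cones defined by a norm. The separation argument of [5] adapts to (1) and yields the order $\varepsilon^{-(n-1)}$, but it discards the asymmetry of the cuts.

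Here we keep that asymmetry. Until the method has certified accuracy $\varepsilon$, each iterate exceeds every *later* iterate by at least $\varepsilon$ in some coordinate. We show that, if $a_1\ge\dots\ge a_n$, a sequence in $S_a$ with this property has at most

$$B_a(\varepsilon)=\prod_{l=1}^{n-1}\Big(1+\frac1{\varepsilon\omega_l}\Big),\qquad \omega_l=\sum_{i=1}^l\frac1{a_i},\tag{2}$$

terms. On the unit simplex, $B_{\mathbf 1}(1/m)=\binom{m+n-1}{n-1}$ is the number of points of the grid of step $1/m$. Thus no such sequence of real points is longer than the grid. This statement is false for sets that are merely separated in the maximum norm (Remark 1), so it cannot follow from their packing numbers.

The inequality resembles the skew set-pair theorem of Lovász [10] and Frankl [8], and we borrow their strategy of proving linear independence by triangularity. Our polynomial space comes from algebraic geometry. It is the space of sections of one of the supernatural bundles of Eisenbud and Schreyer [7], and for equal weights this is the Ulrich bundle described by Beauville [4]. The proof below is elementary and uses no theorem from these works.

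Section 2 proves the inequality. Section 3 derives the bounds for the cutting angle method, and Theorem 2 is the main result. Section 4 gives examples that show how close the bounds are to the worst case.

## 2 Preliminaries

Throughout, $n\ge2$ and $d=n-1$. The coordinates are numbered so that $a_1\ge\dots\ge a_n$. We write $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ for the $i$th unit vector. Let $H$ be the affine hull of $S_a$, and let $\mu$ be Lebesgue measure on $H$, normalized by $\mu(S_a)=1$. Put

$$p(v)=\max_{1\le i\le n}v_i .$$

If $x,x'\in H$ are distinct, then $p(x-x')>0$.

**Definition 1.** An increasing function $f:\mathbb R^n\to\mathbb R$ is *sub-topical* if $f(x+\lambda\mathbf 1)\le f(x)+\lambda$ for all $x$ and all $\lambda\ge0$. It is *topical* if equality always holds.

Constants are sub-topical, and so are finite maxima and minima of sub-topical functions. Since $x\le x'+p(x-x')\mathbf 1$, a sub-topical function satisfies

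$$f(x)-f(x')\le p(x-x')\qquad\text{whenever }p(x-x')\ge0.\tag{3}$$

In particular, (3) holds on $H$, and $f$ is continuous there.

**Definition 2.** Let $\varepsilon>0$. A sequence $x^1,\dots,x^N$ is *$\varepsilon$-ordered* if $p(x^j-x^k)\ge\varepsilon$ for all $j<k$.

We first bound the length of such sequences for integer data. Fix positive integers $q_1\le\dots\le q_n$, put $Q_l=q_1+\dots+q_l$, and fix distinct real numbers $\alpha_1,\dots,\alpha_n$.

**Lemma 1.** Let $I\subseteq\{1,\dots,n\}$ have $r$ elements. Let $\sigma$ be a nonzero polynomial in $t_1,\dots,t_r$ with $\deg_{t_l}\sigma<Q_l$ for each $l$. Then there are a bijection $\pi:\{1,\dots,r\}\to I$ and integers $0\le b_l<q_{\pi(l)}$ such that $\prod_l(t_l-\alpha_{\pi(l)})^{b_l}$ has a nonzero coefficient in the Taylor expansion of $\sigma$ at $(\alpha_{\pi(1)},\dots,\alpha_{\pi(r)})$.

*Proof.* We use induction on $r$, the case $r=0$ being trivial. We have $\deg_{t_r}\sigma<Q_r\le\sum_{i\in I}q_i$, so $\sigma$ is not divisible by $\prod_{i\in I}(t_r-\alpha_i)^{q_i}$. Hence, for some $i\in I$ and some $b_r<q_i$, the coefficient of $(t_r-\alpha_i)^{b_r}$ in $\sigma$ is a nonzero polynomial in $t_1,\dots,t_{r-1}$. Put $\pi(r)=i$, and apply the induction hypothesis to this polynomial and to $I\setminus\{i\}$. □

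**Proposition 1.** Let $u^1,\dots,u^N\in\mathbb Z^n_+$ all have coordinate sum $s$. Suppose that for all $j<k$ there is an index $i$ with $u^j_i-u^k_i\ge q_i$. Then

$$N\prod_{l=1}^dQ_l\le\prod_{l=1}^d(s+Q_l).$$

*Proof.* Let $V$ be the space of real polynomials in $t_1,\dots,t_d$ of degree less than $Q_l$ in each $t_l$. Let $V'$ be the analogous space with $s+Q_l$ in place of $Q_l$. Define the monic polynomials

$$P_j(t)=\prod_{i=1}^n(t-\alpha_i)^{u^j_i},$$

all of degree $s$. By comparing dimensions, it suffices to prove that the linear map

$$V^N\to V',\qquad(\sigma_1,\dots,\sigma_N)\mapsto\sum_{j=1}^N\sigma_j\prod_{l=1}^dP_j(t_l)$$

is injective. Suppose that a nonzero tuple lies in its kernel, and let $k$ be the largest index with $\sigma_k\neq0$. With $R_j=P_j/P_k$, we obtain

$$\sigma_k+\sum_{j<k}\sigma_j\prod_{l=1}^dR_j(t_l)=0.\tag{4}$$

We construct a linear functional that is nonzero on the first term of (4) and zero on all the others.

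Apply Lemma 1 to $\sigma_k$ with $I=\{1,\dots,d\}$. For the resulting permutation $\pi$, choose $b=(b_1,\dots,b_d)$ as in the lemma with $\sum_lb_l$ minimal. Let $c\ne0$ be the corresponding Taylor coefficient. Put

$$J_l=\{\pi(1),\dots,\pi(l-1)\}\cup\{n\},\qquad g_l(t)=(t-\alpha_{\pi(l)})^{-b_l-1}\prod_{i\in J_l}(t-\alpha_i)^{-q_i}.$$

These functions have the following properties.

(a) The order of the pole of $g_l$ at $\alpha_i$ is at most $q_i$, for every $i$.

(b) The function $g_l$ has no pole at $\alpha_{\pi(r)}$ for $r>l$.

(c) We have $g_l(t)=O(|t|^{-Q_l-1})$ at infinity, because $J_l$ has $l$ elements.

For a rational function $F$ whose denominator is a product of factors $t_l-\alpha_i$, define

$$L(F)=\sum_{\tau}\operatorname{sgn}(\tau)\operatorname*{Res}_{t_1=\alpha_{\pi(\tau(1))}}\cdots\operatorname*{Res}_{t_d=\alpha_{\pi(\tau(d))}}\Big(F\prod_{l=1}^dg_l(t_l)\Big),$$

where $\tau$ runs over the permutations of $\{1,\dots,d\}$. This functional is linear, and

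$$L\Big(\prod_{l=1}^dF_l(t_l)\Big)=\det\Big[\operatorname*{Res}_{t=\alpha_{\pi(r)}}F_l(t)g_l(t)\Big]_{l,r=1}^d.\tag{5}$$

First take $F=\sigma_k$. By (b), a permutation $\tau$ can contribute only if $\tau(l)\le l$ for all $l$, so only the identity contributes. By the minimality of $b$, the Taylor coefficients of $\sigma_k$ with multi-index $b'\le b$, $b'\ne b$, all vanish. Therefore

$$L(\sigma_k)=c\prod_{l=1}^d\prod_{i\in J_l}(\alpha_{\pi(l)}-\alpha_i)^{-q_i}\ne0.$$

Now let $j<k$. The function $\sigma_j\prod_lR_j(t_l)$ is a linear combination of products $\prod_lF_l(t_l)$ with $F_l(t)=t^{\nu_l}R_j(t)$ and $0\le\nu_l<Q_l$. Since $R_j$ is bounded at infinity, (c) gives $F_lg_l=O(|t|^{-2})$. By the residue theorem,

$$\sum_{i=1}^n\operatorname*{Res}_{t=\alpha_i}F_lg_l=0,\qquad l=1,\dots,d.\tag{6}$$

Choose $i$ with $u^j_i-u^k_i\ge q_i$. Then $R_j$ vanishes to order at least $q_i$ at $\alpha_i$. By (a), none of the functions $F_lg_l$ has a pole there. If $i\le d$, the matrix in (5) has a zero column. If $i=n$, then (6) shows that each of its rows sums to zero. In both cases the determinant vanishes.

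Applying $L$ to (4) now gives $L(\sigma_k)=0$, a contradiction. □

**Theorem 1.** For every $\varepsilon>0$, an $\varepsilon$-ordered sequence in $S_a$ has at most $B_a(\varepsilon)$ terms.

*Proof.* Let $x^1,\dots,x^N$ be such a sequence, and let $s$ be a large integer. The numbers $sx^j_i/a_i$, $1\le i\le n$, are nonnegative and sum to $s$. Rounding them up or down, we find $u^j\in\mathbb Z^n_+$ with coordinate sum $s$ and $|u^j_i-sx^j_i/a_i|<1$ for all $i$.

The integers $q_i=\lfloor s\varepsilon/a_i\rfloor-2$ are positive and nondecreasing in $i$. Moreover, $x^j_i-x^k_i\ge\varepsilon$ implies $u^j_i-u^k_i\ge q_i$. Proposition 1 gives $N\le\prod_{l=1}^d(1+s/Q_l)$. Since $Q_l/s\to\varepsilon\omega_l$ as $s\to\infty$, the result follows. □

**Remark 1.** The grid

$$\Gamma_m=\{x\in S_{\mathbf 1}:mx\in\mathbb Z^n\}$$

is $1/m$-ordered in any enumeration and has $\binom{m+n-1}{n-1}$ points. Hence Theorem 1 is exact for $a=\mathbf 1$ and $\varepsilon=1/m$.

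The ordering cannot be replaced by the condition $\|x^j-x^k\|_\infty\ge\varepsilon$. For $n=3$, consider the lattice generated by $\varepsilon(1,-\frac12,-\frac12)$ and $\varepsilon(-\frac12,1,-\frac12)$. Its minimum distance in the maximum norm is $\varepsilon$, and its determinant in the first two coordinates is $\frac34\varepsilon^2$. A translate of it therefore has $(\frac43+o(1))B_{\mathbf 1}(\varepsilon)$ points in $S_{\mathbf 1}$ as $\varepsilon\to0$.

## 3 Cutting angle method

Given points $x^1,x^2,\dots$ of $S_a$, define the cuts and the lower models by

$$\varphi_j(x)=f(x^j)-p(x^j-x),\qquad h_k(x)=\max_{1\le j\le k}\varphi_j(x).$$

The function $\varphi_j$ is the cut $\min_i(x_i+y^j_i)$ of [6], where $y^j=-x^j+f(x^j)\mathbf 1$. By (3), $h_k\le f$ on $S_a$. The following is Algorithm 2 of [6].

**Algorithm 1.**

*Step 0.* Put $x^i=a_i\mathbf e_i$ for $i=1,\dots,n$, and set $k=n$.

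*Step 1.* Let $x^{k+1}$ be any minimizer of $h_k$ over $S_a$.

*Step 2.* Increase $k$ by one and return to Step 1.

For $k\ge n$, put

$$U_k=\min_{j\le k}f(x^j),\qquad\lambda_k=\min_{x\in S_a}h_k(x),\qquad G_k=U_k-\lambda_k.$$

Then $\lambda_k\le f^*\le U_k$, so the computable gap $G_k$ bounds the error of the best point found. The sequence $\lambda_k$ is nondecreasing, and $G_k$ is nonincreasing. Let $T(\varepsilon)$ be the least $k\ge n$ with $G_k<\varepsilon$. This is the number of evaluations, including those at the vertices, needed to certify an error below $\varepsilon$.

Our bound does not require the subproblem in Step 1 to be solved to optimality.

**Definition 3.** An *$\varepsilon$-relaxed run* is a sequence $x^1,\dots,x^N$ in $S_a$ that begins as in Step 0 and satisfies $h_k(x^{k+1})\le U_k-\varepsilon$ for $n\le k<N$.

Such a run can be extended exactly when $G_N\ge\varepsilon$. A run that cannot be extended has therefore certified an error below $\varepsilon$. We now state the main result.

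**Theorem 2.** Let $f:\mathbb R^n\to\mathbb R$ be sub-topical, and let $\varepsilon>0$.

(i) In every run of Algorithm 1, at most $B_a(\varepsilon)-1$ indices $k$ satisfy $f(x^k)\ge f^*+\varepsilon$.

(ii) Every $\varepsilon$-relaxed run has at most $\max\{n,B_a(\varepsilon)\}$ terms.

(iii) In every run of Algorithm 1, $T(\varepsilon)\le\max\{n,B_a(\varepsilon)\}$. In particular, on the unit simplex,

$$T(1/m)\le\binom{m+n-1}{n-1},\qquad m=1,2,\dots$$

*Proof.* (i) We claim that $\varphi_j(x^k)\le f^*$ whenever $j<k$. If $k>n$, then

$$\varphi_j(x^k)\le h_{k-1}(x^k)=\lambda_{k-1}\le f^*.$$

If $k\le n$, then (3) and the monotonicity of $f$ give

$$\varphi_j(x^k)=f(a_j\mathbf e_j)-a_j\le f(0)\le f^*.$$

We also have $\varphi_j(x^*)\le f^*$ for a global minimizer $x^*$. Hence, if $f(x^j)\ge f^*+\varepsilon$, then $p(x^j-x^k)\ge\varepsilon$ for all $k>j$, and $p(x^j-x^*)\ge\varepsilon$. Any finite list of such iterates, taken in order and followed by $x^*$, is thus $\varepsilon$-ordered. Theorem 1 gives the bound.

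(ii) Let the run have $N>n$ terms. For $j<k$ and $k>n$, we have

$$f(x^j)-p(x^j-x^k)\le h_{k-1}(x^k)\le U_{k-1}-\varepsilon\le f(x^j)-\varepsilon,$$

so $p(x^j-x^k)\ge\varepsilon$. Taking $k=n+1$ gives $\varepsilon\le p(a_j\mathbf e_j-x^{n+1})\le a_j$ for every $j\le n$. Hence $p(x^j-x^k)=a_j\ge\varepsilon$ also for $j<k\le n$. The whole run is $\varepsilon$-ordered, and Theorem 1 applies.

(iii) If $G_k\ge\varepsilon$, then $G_l\ge\varepsilon$ for $n\le l\le k$. So $x^1,\dots,x^{k+1}$ is an $\varepsilon$-relaxed run with more than $n$ terms, and (ii) gives

$$k+1\le B_a(\varepsilon).\tag{7}$$

This proves the first assertion. For $a=\mathbf 1$ we have $\omega_l=l$, and $B_{\mathbf 1}(1/m)=\binom{m+n-1}{n-1}\ge n$. □

Part (i) implies that $f(x^k)\to f^*$. By continuity, it contains [6, Theorem 2].

**Corollary 1.** For every sub-topical function and every run of Algorithm 1,

$$\limsup_{k\to\infty}k^{1/d}G_k\le(\omega_1\cdots\omega_d)^{-1/d}.$$

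On the unit simplex,

$$G_k\le\frac1{\big(d!\,(k+1)\big)^{1/d}-n/2}$$

for every $k\ge n$ for which the denominator is positive.

*Proof.* If $G_k>0$, then (7) with $\varepsilon=G_k$ gives $(k+1)G_k^d\le\prod_{l=1}^d(G_k+1/\omega_l)$. Since $G_k\to0$, the first assertion follows. For the second, the arithmetic–geometric mean inequality gives $B_{\mathbf 1}(\varepsilon)\le(1/\varepsilon+n/2)^d/d!$. □

Theorem 1 can also be applied to small copies of $S_a$. This gives an integral bound of the type studied in [2, 9], with an explicit leading constant.

**Theorem 3.** Let $f$ be sub-topical. Suppose that all its global minimizers over $S_a$ lie in the relative interior of $S_a$, and that $f|_H$ is continuously differentiable near them. Then, uniformly over the runs of Algorithm 1,

$$T(\varepsilon)\le\frac{1+o(1)}{\omega_1\cdots\omega_d}\int_{S_a}\frac{d\mu(x)}{(f(x)-f^*+\varepsilon)^d}\qquad(\varepsilon\to0).$$

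On the unit simplex, the right-hand side equals $(1+o(1))\int_{S_{\mathbf 1}}(f-f^*+\varepsilon)^{-d}\,dx_1\cdots dx_d$.

*Proof.* Put $\Delta=f-f^*$, $r=\Delta+\varepsilon$ and $I(\varepsilon)=\int_{S_a}r^{-d}\,d\mu$. Fix a global minimizer $x^*$. Since $\Delta(x)\le\|x-x^*\|_\infty$, we have $I(\varepsilon)\to\infty$ as $\varepsilon\to0$. We may therefore assume that $k=T(\varepsilon)-1\ge n$, so that $G_k\ge\varepsilon$. Fix $\eta\in(0,1)$ and $M\ge1$.

We first show that, for small $\varepsilon$,

$$\gamma:=f^*-\lambda_k\ge(1-\eta)\varepsilon.\tag{8}$$

The derivative of $f|_H$ vanishes at $x^*$, and $p$ is comparable to a norm on the directions of $H$. So there is $\rho>0$ such that $\Delta(x)\le\eta\,p(x-x^*)$ for all $x\in S_a$ with $p(x-x^*)\le\rho$. Applying (3) to the remaining part of the segment from $x^*$ to $x$, we get

$$p(x-x^*)-\Delta(x)\ge(1-\eta)\min\{p(x-x^*),\rho\}\qquad(x\in S_a).$$

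Since $h_k(x^*)\ge\lambda_k$, some $j\le k$ satisfies $p(x^j-x^*)-\Delta(x^j)\le\gamma$. Suppose that $\varepsilon\le\rho$ and that (8) fails. Then $p(x^j-x^*)\le\gamma/(1-\eta)<\rho$, and

$$G_k\le\Delta(x^j)+\gamma\le\frac{\eta\gamma}{1-\eta}+\gamma=\frac{\gamma}{1-\eta}<\varepsilon.$$

This contradiction proves (8). Since $\varphi_j(x^{j'})\le\lambda_{j'-1}\le\lambda_k$, it follows that

$$p(x^j-x^{j'})\ge(1-\eta)\,r(x^j)\qquad(n<j<j'\le k+1).\tag{9}$$

Put $C=S_a-x^*$, which is convex and contains $0$. There is $\delta>0$ with the following property: if $\varepsilon\le\delta$, $x\in S_a$ and $\Delta(x)\le\delta$, then the set $E(x)=x-Mr(x)C$ lies in $S_a$, and

$$|r(z)-r(x)|\le\eta\,r(x)\qquad(z\in E(x)).\tag{10}$$

Indeed, $\|z-x\|_\infty\le Ma_1r(x)\le2Ma_1\delta$ for $z\in E(x)$. For small $\delta$, the convex set $E(x)$ therefore lies in any prescribed neighborhood in $H$ of the compact set of minimizers. Choose a neighborhood inside $S_a$ on which the derivative of $f|_H$ has norm at most $\eta/(Ma_1)$. The mean value theorem then gives (10).

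Let $J$ be the set of indices $j$ with $n<j\le k+1$ and $\Delta(x^j)\le\delta$. We have $\mu(E(x^j))=(Mr(x^j))^d$, so (10) gives

$$\int_{E(x^j)}r^{-d}\,d\mu\ge\Big(\frac M{1+\eta}\Big)^d\qquad(j\in J).\tag{11}$$

Fix $z\in S_a$, and consider the indices $j\in J$ with $z\in E(x^j)$. By (10), the corresponding points $x^j$ lie in $z+\frac{Mr(z)}{1-\eta}C$. By (9) and (10), they form a $\frac{1-\eta}{1+\eta}r(z)$-ordered sequence. After a translation and a dilation, Theorem 1 shows that there are at most $B_a(\theta/M)$ of them, where $\theta=(1-\eta)^2/(1+\eta)$. Summing (11) over $J$ yields

$$|J|\le(1+\eta)^d\prod_{l=1}^d\Big(\frac1M+\frac1{\theta\omega_l}\Big)\,I(\varepsilon).$$

By Theorem 2(i), $T(\varepsilon)\le n+B_a(\delta)+|J|$. Divide by $I(\varepsilon)$ and let $\varepsilon\to0$. Then let $\eta\to0$ and $M\to\infty$. The numbers $\rho$ and $\delta$ do not depend on the run, so the estimate is uniform. On the unit simplex, $d\mu=d!\,dx_1\cdots dx_d$ and $\omega_1\cdots\omega_d=d!$. □

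## 4 Worst-case examples

We first consider the unit simplex with $\varepsilon=1/m$, and write $B=\binom{m+n-1}{n-1}$. Let $W(n,m)$ be the least $N$ such that, for every sub-topical $f$ and every run of Algorithm 1, one of $x^1,\dots,x^N$ has error below $1/m$. All choices of minimizer in Step 1 are allowed. The worst-case value of $T(1/m)$ is at least $W(n,m)$, and by Theorem 2 both are at most $B$.

**Theorem 4.** Let $a=\mathbf 1$, and let $n,m\ge2$ be integers.

(i) Some sub-topical function has a $1/m$-relaxed run with exactly $B$ terms, of which the first $B-1$ have error $1/m$.

(ii) If $n\ge3$ and $m\ge n$, then

$$B-\binom{m-1}{n-1}+1\le W(n,m)\le B.$$

In particular, $W(n,n)=\binom{2n-1}{n-1}$.

(iii) If $m\le n-1$, then $B-(n-1)\le W(n,m)\le B$.

*Proof.* In each case we choose a sub-topical function $f_0\ge0$ and a run $x^1,\dots,x^N$ for $f_0$. We then put $z=x^N$ and

$$f(x)=\min\{f_0(x),\ p(x-z)-1/m\}.$$

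This function is sub-topical, and its minimum over $S_{\mathbf 1}$ is $f(z)=-1/m$. Suppose that

$$p(x^j-z)\ge f_0(x^j)+1/m\qquad(j<N).\tag{12}$$

Then $f=f_0$ at $x^1,\dots,x^{N-1}$. Hence $x^1,\dots,x^N$ is also a run for $f$, and its first $N-1$ points have error at least $1/m$. We repeatedly use that $p(x-x')\ge1/m$ for distinct $x,x'\in\Gamma_m$.

(i) Take $f_0=0$, and list all points of $\Gamma_m$, with the vertices first. This is a $1/m$-relaxed run, and (12) holds.

(ii) Take

$$f_0(x)=\max\{0,\ \min_ix_i-1/m\},\qquad\Gamma'=\{x\in\Gamma_m:\min_ix_i=0\}.$$

Then $f_0=0$ on $\Gamma'$, and $h_n(x)=\max_ix_i-1$. So $x^{n+1}=\frac1n\mathbf 1$, with $f_0(x^{n+1})=1/n-1/m$. The new cut is

$$\varphi_{n+1}(x)=\min_ix_i-1/m,$$

and therefore $h_k\ge-1/m$ on $S_{\mathbf 1}$ for all $k\ge n+1$.

At an unvisited point of $\Gamma'$, this cut equals $-1/m$, and every cut generated at another point of $\Gamma'$ is at most $-1/m$. Such a point is an exact minimizer of $h_k$. Algorithm 1 can thus visit all remaining points of $\Gamma'$ in turn, which gives

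$$N=|\Gamma'|+1=B-\binom{m-1}{n-1}+1.$$

Since $n\ge3$, the set $\Gamma'$ contains a point that is not a vertex, so $z\in\Gamma'$. Condition (12) holds at the other points of $\Gamma'$. It holds at $x^{n+1}$ because $z$ has a zero coordinate.

(iii) Take

$$f_0(x)=\max\{0,\ x_n-1+1/m\},\qquad\Gamma'=\{x\in\Gamma_m:x_n\le1-2/m\}.$$

Then $f_0=0$ on $\Gamma'$, $f_0(\mathbf e_n)=1/m$ and $|\Gamma'|=B-n$. The initial cuts are $x_i-1$ for $i<n$, and $\varphi_n(x)=x_n-1+1/m$. Hence $h_n\ge-1+1/m$, with equality at

$$x^{n+1}=\frac1m(\mathbf e_1+\dots+\mathbf e_m)\in\Gamma'.$$

The cut at this point satisfies $\varphi_{n+1}\ge-1/m$ on $S_{\mathbf 1}$. On $\Gamma'$ we have $\varphi_n\le-1/m$. As in (ii), every unvisited point of $\Gamma'$ is therefore an exact minimizer of $h_k$ for $k\ge n+1$. Visiting all of them gives $N=|\Gamma'|+1=B-n+1$.

Condition (12) holds on $\Gamma'\setminus\{z\}$. It holds at $\mathbf e_n$ because $p(\mathbf e_n-z)\ge2/m$. □

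**Corollary 2.** If $n\to\infty$ and $2\le m=o(n^2)$, then $W(n,m)=(1-o(1))\binom{m+n-1}{n-1}$.

*Proof.* For $m\le n-1$, we have $B\ge\binom{n+1}2$, so $(n-1)/B<2/n$. For $m\ge n$,

$$\frac1B\binom{m-1}{n-1}=\prod_{l=1}^{n-1}\frac{m-l}{m+l}\le e^{-n(n-1)/m}.$$

Both bounds tend to zero. □

Table 1 lists some values of the bounds in Theorem 4.

*Table 1: Bounds for the worst-case number $W(n,m)$ of evaluations.*

| $n$ | $m$ | Lower bound | Upper bound |
|---|---|---|---|
| 5 | 5 | 126 | 126 |
| 5 | 10 | 876 | 1001 |
| 10 | 5 | 1993 | 2002 |
| 10 | 20 | 9922628 | 10015005 |

For fixed $n$, we compare Corollary 1 with a lower bound valid for all deterministic methods. The proof is the classical covering argument of Lipschitz optimization (see [13]), adapted to allow evaluations outside the simplex.

**Proposition 2.** Consider a deterministic method that evaluates the objective at $k$ points of $\mathbb R^n$ and returns a point of $S_a$. There is a topical function on which its error is at least $\varepsilon=(k+1)^{-1/d}/\omega_n$.

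*Proof.* The function $\ell(x)=(\sum_ix_i/a_i-1)/\omega_n$ is topical and vanishes on $H$. Run the method on $\ell$. Let $w^1,\dots,w^k$ be its evaluation points and $w^{k+1}$ its output, and put $\bar w^j=w^j-\ell(w^j)\mathbf 1\in H$.

For $0<\varepsilon'<\varepsilon$, each set $\{z\in H:p(\bar w^j-z)\le\varepsilon'\}$ is a translate of $\varepsilon'\omega_nS_a$. These $k+1$ sets have total measure less than $1$, so they do not cover $S_a$. By compactness, some $z\in S_a$ satisfies $p(\bar w^j-z)\ge\varepsilon$ for all $j$.

The topical function $f(x)=\min\{\ell(x),p(x-z)-\varepsilon\}$ then agrees with $\ell$ at every $w^j$. On $f$, the method again returns $w^{k+1}$. We have $f(w^{k+1})=0$, while $f(z)=-\varepsilon$. □

**Remark 2.** On the unit simplex, the asymptotic constants in Corollary 1 and Proposition 2 have ratio $n/(d!)^{1/d}$. This ratio is less than $e$, because $n^d/d!=\prod_{l=1}^d(1+1/l)^l$. Thus, for every fixed $n$ and all sufficiently large $k$, the worst-case error of Algorithm 1 after $k$ evaluations is within a factor $e$ of the best that any deterministic method can guarantee.

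## 5 Conclusion

For a sub-topical function over $S_a$, the single product $B_a(\varepsilon)$ controls both the number of iterates with error at least $\varepsilon$ and the time needed to certify a smaller error. On the unit simplex, with $\varepsilon=1/m$ and $m\ge2$, this bound is exact for relaxed runs. For the original method with unfavorable tie-breaking, it is exact when $m=n\ge3$, and asymptotically exact as $n\to\infty$ with $m=o(n^2)$.

Two constants remain undetermined. One is the leading constant of the original method for fixed $n\ge3$ and $\varepsilon\to0$. The other is the best constant in Theorem 1 for unequal weights, where we do not claim that (2) is optimal.

## References

[1] Andramonov, M.Y., Rubinov, A.M. and Glover, B.M. *Cutting angle methods in global optimization*, Appl. Math. Lett. 12(3) (1999), 95–100.

[2] Bachoc, F., Cesari, T. and Gerchinovitz, S. *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, Adv. Neural Inf. Process. Syst. 34 (2021); arXiv:2102.01977.

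[3] Bagirov, A.M. and Rubinov, A.M. *Global minimization of increasing positively homogeneous functions over the unit simplex*, Ann. Oper. Res. 98 (2000), 171–187.

[4] Beauville, A. *An introduction to Ulrich bundles*, Eur. J. Math. 4(1) (2018), 26–36.

[5] Bouttier, C., Cesari, T., Ducoffe, M. and Gerchinovitz, S. *Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization*, arXiv:2002.02390 (2020).

[6] Daryaei, M.H. and Yaghoobi, M.A. *Minimization of sub-topical functions over a simplex*, Iran. J. Numer. Anal. Optim. 14(1) (2024), 200–218.

[7] Eisenbud, D. and Schreyer, F.-O. *Betti numbers of graded modules and cohomology of vector bundles*, J. Amer. Math. Soc. 22(3) (2009), 859–888.

[8] Frankl, P. *An extremal problem for two families of sets*, European J. Combin. 3 (1982), 125–127.

[9] Hansen, P., Jaumard, B. and Lu, S.-H. *On the number of iterations of Piyavskii's global optimization algorithm*, Math. Oper. Res. 16(2) (1991), 334–350.

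[10] Lovász, L. *Flats in matroids and geometric graphs*, in: Combinatorial Surveys, Academic Press, London, 1977, 45–86.

[11] Piyavskii, S.A. *An algorithm for finding the absolute extremum of a function*, USSR Comput. Math. Math. Phys. 12(4) (1972), 57–67.

[12] Shubert, B.O. *A sequential method seeking the global maximum of a function*, SIAM J. Numer. Anal. 9(3) (1972), 379–388.

[13] Sukharev, A.G. *Optimal strategies of the search for an extremum*, USSR Comput. Math. Math. Phys. 11(4) (1971), 119–137.

[14] Wood, G.R. *The bisection method in higher dimensions*, Math. Program. 55 (1992), 319–337.

[15] Zhao, R. *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986 (2026).
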